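# The Capacity Staircase of the Doubly-Dirty Multiple Access Channel with Generic Large-Alphabet Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philosof and Zamir showed that single-letter random binning can fall short of capacity on a multiple access channel (MAC) with distributed state information. The gap is usually attributed to algebraic structure in the channel. We show that it also occurs, and can equal the whole capacity, when the interference has no structure. Each user knows an independent uniform state word of fixed length, and in every channel use may overwrite at most a fraction $q<1$ of its symbols. The receiver sees the modulo-$L$ sum of two unconstrained inputs and of a function $g$ of the two modified words. Let $L$ be fixed, let the symbol alphabet grow, and put $k=\lfloor 1/(1-q)\rfloor$. For almost every $g$, the sum capacity tends to $(1-1/k)\log L$, which a repetition code of length $k$ achieves. The single-letter rates of random binning and of finite-field coset codes tend to zero, and the $j$-letter binning rate tends to $(1-\lceil j/k\rceil/j)\log L$. The converse rests on a sharp entropy bound, uniform in the block length, for a two-source extractor applied letter by letter.

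**Keywords.** Multi-user information theory, dirty paper coding, single-letter characterization, random channels, two-source extractors.

## I. Introduction

Consider a memoryless two-user MAC whose states $S_1,S_2$ are independent and uniform on a finite set $\mathcal S$. User $i$ knows its own state sequence non-causally, and the receiver knows neither sequence. In each channel use, user $i$ sends a pair $(X_i,X_i')\in\mathcal X\times\mathbb Z_L$, and the output is

$$Y=X_1'\oplus X_2'\oplus g(V_1,V_2),\qquad V_i=\phi_i(X_i,S_i). \tag{1}$$

Here $\oplus$ is addition modulo $L$, and $V_i$ lies in a set $\mathcal V$ of size $M$. Thus $X_i$ gives user $i$ partial control of its contribution to the interference $Z=g(V_1,V_2)$. Two examples will accompany us.

- **Hamming dirt.** Here $\mathcal S=\mathcal V=\mathbb Z_Q^\ell$ and $V_i=X_i+S_i$, and $\mathcal X$ is the set of words of Hamming weight at most $w$. The integers $0\le w<\ell$ are fixed, $q=w/\ell$, and $Q\to\infty$.
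- **Random dirt.** Here $|\mathcal S|=M\to\infty$ and $|\mathcal X|=\lceil M^q\rceil$, and $\phi_1,\phi_2$ are uniformly random tables. We assume that $0<q<1$ and that $1/(1-q)$ is not an integer.

The classical inner bound for such channels is Jafar's extension [3] of Gel'fand–Pinsker binning [2]. It is the convex closure of the rate pairs with

$$\begin{aligned}R_1&\le I(U_1;Y|U_2)-I(U_1;S_1),\\ R_2&\le I(U_2;Y|U_1)-I(U_2;S_2),\\ R_1+R_2&\le I(U_1,U_2;Y)-I(U_1;S_1)-I(U_2;S_2),\end{aligned}\tag{2}$$

where each user generates $U_i$ and its input from its own state. Philosof and Zamir [1] proved that (2) is not tight for the binary channel $Y=X_1\oplus X_2\oplus S_1\oplus S_2$ under weight constraints. As in the Körner–Marton problem [4], the users do better with a common linear code, since the channel maps two codewords to a codeword.

Later work followed this explanation. Lattices play the same role on the Gaussian channel [5]. Padakandla and Pradhan [6] developed coset codes for arbitrary channels, with gains when the optimizing test channel is not far from additive. In the other direction, Zamir [7] argued that structured codes fail when the channel function cannot be decomposed. It is then natural to ask whether the loss of (2) is a peculiarity of algebraic channels, and what the capacity is when $g$ is an arbitrary table.

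We answer these questions for almost every $g$, with $L$ fixed and $M\to\infty$. In both examples, the limiting sum capacity divided by $\log L$ is the largest of the numbers

$$0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \dots$$

that does not exceed $q$. The region (2), in contrast, shrinks to the origin.

The direct part is elementary. A repetition code is preserved by every function $g$, and a user who can bring $k$ states to a common value can use it. The main work is the converse, which shows that no code of any length does better, even when $q$ is just below the next step.

The results are asymptotic in $M$, and the proof gives no explicit convergence rate. It is also essential that the input is constrained in every channel use. Under an average weight constraint, the users could overwrite entire words a fraction $q$ of the time, and obtain $q\log L$ by time sharing.

Several ideas from elsewhere are related to ours. Shirani and Pradhan [8] showed that short blocks can outperform single-letter coding for correlated sources. Our direct part is a classical relative of the Hayden–Winter construction [9], where a maximally entangled input lowers the output entropy of a random quantum channel paired with its conjugate. The only property of $g$ that we use is that it is a two-source extractor [10]. For the inner product, and sources of high entropy on every set of coordinates, the output is known to be nearly uniform [11]. This is the analogue of our first step, $k=1$. Our argument for the other steps is modeled on Sylvester's rank inequality and on dimension bounds for products of linear codes and of vectors [12], [13].

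Section II gives the capacity region, and Section III evaluates the single-letter and finite-letter characterizations. Section IV removes the additive inputs $X_i'$. The entropy bound behind the converses is proved in Appendices II and III. Logarithms are to base 2.

## II. The Capacity Region of the Generic Doubly-Dirty MAC

Throughout, we fix integers $L\ge2$ and $k\ge1$, and a real number $r>1/(k+1)$.

**Definition 1.** For a map $\phi:\mathcal X\times\mathcal S\to\mathcal V$, let $\Gamma(s)=\phi(\mathcal X,s)$. The map has *type $(k,r)$* if

1. any $k$ of the sets $\Gamma(s)$, with repetitions allowed, have a common element;
2. each $v\in\mathcal V$ lies in $\Gamma(s)$ for at most a fraction $M^{-r}$ of the states $s$.

**Definition 2.** A function $g:\mathcal V^2\to\mathbb Z_L$ is *$\delta$-balanced* if $\Pr(g(A,B)=z)\le 1/L+\delta$ for all $z$, whenever $A$ and $B$ are independent and have no atom larger than $M^{-\delta}$. The channel (1) is *$\delta$-generic* if $M\ge1/\delta$, both $\phi_i$ have type $(k,r)$, and $g$ is $\delta$-balanced.

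**Theorem 1.** *For every $\eta>0$ there is $\delta=\delta(L,k,r,\eta)>0$ such that, on every $\delta$-generic channel, all rate pairs with*

$$R_1+R_2\le\Big(1-\frac1k\Big)\log L \tag{3}$$

*are achievable, and every achievable pair satisfies $R_1+R_2\le(1-1/k)\log L+\eta$.*

**Corollary 1.** *Consider Hamming dirt or random dirt with a uniformly random $g$, and put $k=\lfloor1/(1-q)\rfloor$. As $M\to\infty$ with $L$ fixed, the capacity region converges in probability to the triangle (3).*

Appendix I verifies the hypotheses of the theorem for the corollary. For $L=2$ and $M$ a power of two, explicit balanced functions are also known [15].

The converse uses the following bound, which is our main technical result.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta=\delta(L,k,r,\epsilon)>0$ such that the following holds for all $M\ge1/\delta$ and all $n\ge1$. Let $\phi_1,\phi_2$ satisfy condition 2 of Definition 1, and let $g_1,\dots,g_n$ be $\delta$-balanced. Let $(S_1^n,X_1^n)$ and $(S_2^n,X_2^n)$ be independent pairs with arbitrary distributions. Put $V_{i,t}=\phi_i(X_{i,t},S_{i,t})$, $Z_t=g_t(V_{1,t},V_{2,t})$ and $d_i=n\log|\mathcal S|-H(S_i^n)$. Then*

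$$H(Z^n)\ge\Big\lceil\frac nk\Big\rceil\log L-\epsilon\,(n+d_1+d_2). \tag{4}$$

*Proof of Theorem 1.* ***The converse part:*** We allow both users to know the message $W=(W_1,W_2)$. Given $(W,X_1'^n,X_2'^n)$, the pairs $(S_1^n,X_1^n)$ and $(S_2^n,X_2^n)$ are independent. Hence

$$\begin{aligned}n(R_1+R_2)-o(n)&\le n\log L-H(Y^n|W) &&(5)\\ &\le n\log L-H(Z^n|W,X_1'^n,X_2'^n) &&(6)\\ &\le n\Big(1-\frac1k\Big)\log L+\epsilon n+\epsilon\sum_{i=1,2} I(S_i^n;X_i'^n|W), &&(7)\end{aligned}$$

where (5) is Fano's inequality, (6) holds because conditioning reduces entropy, and (7) is (4) averaged over the conditioning. Each mutual information in (7) is at most $n\log L$. It remains to take $\epsilon=\eta/(1+2\log L)$.

***The direct part:*** Divide time into blocks of length $k$. In each block, user $i$ selects a value that is reachable from all $k$ of its states, and keeps $V_i$ equal to it. The interference is then constant within the block. Both users send $X_i'=0$ in the first position, from which the receiver learns the interference. The other $k-1$ positions form a noiseless modulo-$L$ adder, and time sharing gives (3). ∎

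The same holds for any fixed number of users greater than two, provided that $g$ is $\delta$-balanced in its first two arguments for every value of the others. The direct part is unchanged. In the converse we also condition on the states and inputs of the additional users, which is why Theorem 2 lets $g_t$ vary with $t$.

## III. Single-Letter and Finite-Letter Characterizations

**Definition 3.** Let $R_{BSL}^{(j)}$ be the largest sum rate per channel use in (2), when $j$ uses are treated as one letter. Let

$$\overline R^{(j)}=\frac1j\sup\Big\{I(U_0,U_1,U_2;Y^j)-\max_{i=1,2}I(U_i;S_i^j|U_0)\Big\}. \tag{8}$$

Here $U_0$ is independent of the states, and the users generate $(U_i,X_i^j,X_i'^j)$ separately from $(U_0,S_i^j)$. The auxiliary alphabets are finite but otherwise unrestricted.

Expression (8) is deliberately generous. It allows a common auxiliary variable and charges only one of the two binning costs. It therefore also bounds the finite-field coset rate of [6]. Indeed, for independent $U_1,U_2$ in a finite field we have $H(U_i)\le H(U_1+U_2)$, so

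$$\min_iH(U_i|S_i)-H(U_1+U_2|Y)\le I(U_1+U_2;Y)-\max_iI(U_i;S_i).$$

**Theorem 3.** *For every $\eta>0$ there is $\delta=\delta(L,k,r,\eta)>0$ such that, for every $\delta$-generic channel and every $j\ge1$,*

$$\Big(1-\frac{\lceil j/k\rceil}{j}\Big)\log L\le R_{BSL}^{(j)}\le\overline R^{(j)}\le\Big(1-\frac{\lceil j/k\rceil}{j}\Big)\log L+\eta .$$

*In particular, $\overline R^{(1)}\le\eta$.*

*Proof.* ***The direct part:*** Split the $j$ positions into $\lceil j/k\rceil$ blocks of length at most $k$, and let both users repeat within each block. Take $U_1=X_1'^j$ uniform and independent of the states, $U_2$ constant, and $X_2'^j=0$. Then (2) contains the pair with $R_2=0$ and

$$R_1=j\log L-H(Z^j)\ge(j-\lceil j/k\rceil)\log L.$$

***The converse part:*** Apply (4) conditionally on $(U_0,U_1,U_2,X_1'^j,X_2'^j)$. The average of $d_i$ is at most $I(U_i;S_i^j|U_0)+j\log L$. Therefore

$$I(U_0,U_1,U_2;Y^j)\le(j-\lceil j/k\rceil)\log L+\epsilon j(1+2\log L)+\epsilon\sum_{i=1,2}I(U_i;S_i^j|U_0).$$

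For $\epsilon\le1/2$, the last term is at most the maximum in (8). A sufficiently small $\epsilon$ gives the claim. ∎

Table I lists the limiting rates. For a given $k$, the $j$-letter rate reaches the limiting capacity exactly when $k$ divides $j$. No fixed $j$ works for all $q$.

| Constraint | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | Capacity |
|---|---|---|---|---|---|---|
| $q<1/2$ | 0 | 0 | 0 | 0 | 0 | 0 |
| $1/2\le q<2/3$ | 0 | 1/2 | 1/3 | 1/2 | 2/5 | 1/2 |
| $2/3\le q<3/4$ | 0 | 1/2 | 2/3 | 1/2 | 3/5 | 2/3 |
| $3/4\le q<4/5$ | 0 | 1/2 | 2/3 | 3/4 | 3/5 | 3/4 |

*Table I. Limits of $R_{BSL}^{(j)}$ and of the sum capacity, in bits, for Hamming dirt with $L=2$ and almost every $g$.*

The first column has a simple explanation. A single-letter scheme must make the interference letter predictable from the auxiliary variables. For a balanced $g$, this requires one of the $V_i$ to have a large conditional atom. Creating that atom costs about $r\log M$ bits of binning, while the return is at most $\log L$ bits. Repetition leaves every letter unpredictable and instead makes several letters equal, which requires no binning.

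## IV. The Channel without Additive Inputs

The inputs $X_i'$ are not the cause of the loss. Consider the channel

$$Y=g\big(\phi_1(X_1,S_1),\phi_2(X_2,S_2)\big). \tag{9}$$

**Theorem 4.** *For every $\eta>0$ there is $\delta=\delta(L,k,r,\eta)>0$ such that, under the conditions of a $\delta$-generic channel, the following hold for (9).*

1. *The single-letter rate satisfies $\overline R^{(1)}\le\eta$.*
2. *The common-message capacity is within $\eta$ of $(1-1/k)\log L$.*
3. *For each integer $1\le b\le k$, the sum capacity for individual messages is at least*

$$\Big(1-\frac bk\Big)\log L-\log\Big(1+\frac{L-1}{b}\Big)-\eta. \tag{10}$$

With $b=\lceil\sqrt k\rceil$, (10) is $\log L-O(k^{-1/2})-\eta$. So for large $k$ the capacity is close to the full output rate, while the single-letter rate is close to zero.

*Proof.* Part 1 and the upper bound in part 2 follow by setting $X_i'=0$ in the converses above. For the lower bounds, take $\delta<r$. A value selected from a reachable set has no atom larger than $M^{-r}$.

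***Common message:*** Let $k$ divide $n$. The users apply the repetition scheme after a common permutation $\sigma$ of the $n$ positions. Repeated use gives a memoryless channel from $\sigma$ to $Y^n$, and $H(Y^n|\sigma)\le(n/k)\log L$.

For uniform $\sigma$, the output is uniform within each type class. The blocks are i.i.d., so the type converges to the distribution of one output letter. That distribution has entropy at least $-\log(1/L+\delta)$. Letting $n\to\infty$ gives the rate $(1-1/k)\log L-\log(1+L\delta)$.

***Individual messages:*** User 2 repeats over a block of length $k$. User 1 assigns labels $c_1,\dots,c_k\in\{1,\dots,b\}$ to the positions and repeats within each label class. Its values in different classes are independent.

Expose the classes one at a time. Given user 1's earlier values, the earlier outputs are a function of $V_2$ with at most $L^b$ values. Except with probability $L^bM^{\delta-r}$, conditioning on these outputs leaves $V_2$ with no atom above $M^{-\delta}$. The next output is then nearly uniform.

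As $\delta\to0$, the channel from $c^k$ to $Y^k$ thus tends to $Y_t=\zeta_{c_t}$, with $\zeta_1,\dots,\zeta_b$ i.i.d. uniform. Take the labels i.i.d. uniform, and let $\hat p$ be the type of $\zeta^b$. In the limiting channel $H(Y^k|c^k)\le b\log L$, while

$$\frac1kH(Y^k)\ge E\,H(\hat p)\ge-\log E\sum_z\hat p(z)^2=\log L-\log\Big(1+\frac{L-1}b\Big).$$

Continuity of mutual information gives (10). ∎

## V. Summary

For fixed $L$ and large $M$, we determined the capacity region of (1), up to a vanishing error, for every balanced interference function and all maps of type $(k,r)$ with $r>1/(k+1)$. Repetition is asymptotically optimal. The single-letter rates (8) vanish, and the first extension to reach the limiting capacity uses exactly $k$ letters. In this family the loss found in [1] is typical, and it needs no algebraic structure in the interference.

We have not determined the individual-message capacity of (9). The cases $r\le1/(k+1)$, and $L$ comparable to $M$, also remain open.

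## Appendix I. Proof of Corollary 1

Since $1-q>1/(k+1)$, we may fix $r$ strictly between these numbers. Fix also $0<\delta<1$.

*The function $g$.* Put $u=\lfloor M^\delta\rfloor$. A distribution with atoms at most $1/u$ is a mixture of uniform distributions on $u$-element sets. By Hoeffding's inequality and a union bound, $g$ fails to be $\delta$-balanced with probability at most $LM^{2u}e^{-2\delta^2u^2}$, which tends to zero.

*Hamming dirt.* Each value is reachable from a fraction at most $2^\ell Q^{w-\ell}$ of the states. This is at most $M^{-r}$ for large $Q$. Since $k(\ell-w)\le\ell$, there are $k$ disjoint sets of $\ell-w$ positions. A word that agrees with $s_j$ on the $j$-th set, for every $j$, is reachable from all of $s_1,\dots,s_k$.

*Random dirt.* The number of pairs $(x,s)$ mapped to a given $v$ is binomial with mean $|\mathcal X|$. It exceeds $2|\mathcal X|$ with probability at most $e^{-|\mathcal X|/3}$. A union bound gives condition 2.

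For condition 1, fix a set of $u$ values and expose the $|\mathcal X|$ entries that define $\Gamma(s)$. Until $u/2$ of the values have been hit, each entry hits a new one with probability at least $u/(2M)$. So at least $u|\mathcal X|/(4M)$ are hit, except with probability $\exp(-u|\mathcal X|/(16M))$.

Apply this successively to $k$ distinct states, starting from $\mathcal V$. Since $k(1-q)<1$, the intersection is empty with probability $\exp(-M^{\Omega(1)})$. A union bound over at most $M^k$ choices completes the proof. ∎

## Appendix II. Proof of Theorem 2

We show that counterexamples to Theorem 2 have a limit of a certain kind (Lemma 1), and that no such limit exists (Lemma 2).

A *measure algebra* is a Boolean algebra $\mathcal F$ with unit $\Omega$ and a finitely additive probability $\mu$, such that only $\emptyset$ has measure zero and every increasing sequence has a supremum of the limiting measure. We call its elements sets. We use the usual exhaustion principle: a nonempty family of sets, or of pairs of sets, that is closed under increasing limits has a maximal member, and likewise for decreasing limits and minimal members.

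A *rank function* is a nondecreasing submodular function $\alpha$ on $\mathcal F$ with $0\le\alpha\le\mu$. It is 1-Lipschitz for the distance $\mu(T\triangle T')$. The conditional rank $\alpha(R|T)=\alpha(R\cup T)-\alpha(T)$ is nonincreasing in $T$. A set $R$ disjoint from $T$ is *$\alpha$-independent over $T$* if

$$\alpha\big(R'\,\big|\,T\cup(R\setminus R')\big)>0\quad\text{for every nonempty }R'\subseteq R.$$

**Definition 4.** A *product system* is a measure algebra with rank functions $\alpha,\beta,\gamma$ such that:

- **(P1)** $\alpha\ge r\mu$ and $\beta\ge r\mu$.
- **(P2)** If $R$ is $\alpha$-independent over $T_1$ and $\beta$-independent over $T_2$, then $\gamma(R|T_1\cup T_2)=\mu(R)$.

**Lemma 1.** *If Theorem 2 is false, there is a product system in which no set $T$ satisfies $\gamma(T)=\mu(T)\ge1/k$.*

*Proof.* Suppose that (4) fails for some $\epsilon$. Then there are counterexamples indexed by $\nu\to\infty$, with $M\ge\nu$ and $(1/\nu)$-balanced functions. We usually suppress $\nu$. Nothing is assumed about the growth of $n$.

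Put $m=\log M$ and $\delta=\max\{1/\nu,m^{-1/2}\}$. The functions are then $\delta$-balanced, with $\delta\to0$ and $\delta m\ge\sqrt m$. Write $A=V_1^n$, $B=V_2^n$ and $Z=Z^n$. Failure of (4) implies $d_1+d_2\le c_0n$, where $c_0=\epsilon^{-1}\log L$.

***Step 1: Revealing the positions of large atoms.*** Positive entropy does not exclude large atoms, so we first reveal where they occur. For disjoint $T,R\subseteq[n]$ and $t\in R$, let $R_{<t}=R\cap\{1,\dots,t-1\}$, and let $p_t^0$ be the conditional distribution of $A_t$ given $A_{T\cup R_{<t}}$. Define

$$\mathcal H_A(T,R)=\{t\in R:\ p_t^0(A_t)>M^{-2\delta}\}.$$

This set is a function of $A$. Define $\mathcal H_B(T,R)$ in the same way from $B$.

Start from $\mathcal F_0=\{\emptyset,[n]\}$. In round $h+1$, reveal $\mathcal H_A(T,R)$ and $\mathcal H_B(T,R)$ for all disjoint $T,R\in\mathcal F_h$. Let $\mathcal F_{h+1}$ be the algebra generated by $\mathcal F_h$ and these sets.

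The record $\Pi$ of $\tau$ rounds contains at most $N(\tau)$ sets, where $N(\tau)$ depends only on $\tau$. Hence $H(\Pi)\le N(\tau)n$. Let $\tau\to\infty$ so slowly that $N=N(\tau)=o(\sqrt m)$.

A value $\pi$ of the record determines all the algebras. The event $\{\Pi=\pi\}$ is therefore the intersection of a condition on $A$ and a condition on $B$. In particular, $A$ and $B$ remain independent given this event.

Let $d_i(\pi)=n\log|\mathcal S|-H(S_i^n|\Pi=\pi)$, and put

$$\Delta(\pi)=\log\frac1{\Pr(\Pi=\pi)}+d_1(\pi)+d_2(\pi).$$

Then $E\Delta\le(3N+c_0)n$. Since $H(Z|\Pi)\le H(Z)$, some $\pi$ satisfies

$$H(Z|\Pi=\pi)+\frac{\epsilon\,\Delta(\pi)}{2(3N+c_0)}\le\Big\lceil\frac nk\Big\rceil\log L-\frac{\epsilon n}2. \tag{11}$$

Both terms on the left are nonnegative, so $\Delta=\Delta(\pi)=o(n\sqrt m)$. From now on all distributions are conditioned on this $\pi$, except those marked with a superscript $0$. Condition 2 of Definition 1 gives, for every $T$,

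$$H(A_T)\ge H(S_{1,T})-H(S_{1,T}|A_T)\ge rm|T|-\Delta, \tag{12}$$

and similarly for $B$.

***Step 2: The limit.*** We use a variant of Loeb's construction [14]. Take limits along a nonprincipal ultrafilter. Let $\mathcal F$ consist of the sequences $T=(T_\nu)$ with $T_\nu\in\mathcal F_{h_\nu}$, where $h_\nu\le\tau_\nu$ and $\lim h_\nu/\tau_\nu=0$. Put $\mu(T)=\lim|T_\nu|/n_\nu$, and identify sequences whose symmetric difference has measure zero.

To see that $\mathcal F$ is a measure algebra, take $T^1\subseteq T^2\subseteq\cdots$ with limiting measure $\mu^*$. Choose nested representatives, at levels $h_\nu^j$. Let $j(\nu)$ be the largest $j\le\nu$ such that

$$h_\nu^j\le\tau_\nu/j\quad\text{and}\quad|T_\nu^j|\le(\mu^*+1/j)\,n_\nu.$$

Every fixed $j$ qualifies on a set in the ultrafilter, so $j(\nu)\to\infty$. The sequence $(T_\nu^{j(\nu)})$ therefore belongs to $\mathcal F$, contains every $T^j$, and has measure $\mu^*$.

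Define the rank functions

$$\alpha(T)=\lim\frac{H(A_T)}{nm},\qquad\beta(T)=\lim\frac{H(B_T)}{nm},\qquad\gamma(T)=\lim\frac{H(Z_T)}{n\log L}.$$

Property (P1) follows from (12).

Put $\lambda=\lim\lceil n/k\rceil/n$. By (11), $\gamma(\Omega)<\lambda$. If $n\to\infty$, then $\lambda=1/k$. Otherwise $n$ is constant on a set in the ultrafilter, and all measures are multiples of $1/n$. In both cases $\mu(T)\ge1/k$ implies $\mu(T)\ge\lambda>\gamma(T)$. It remains to prove (P2).

***Step 3: Property (P2).*** Let $R,T_1,T_2$ be as in (P2), with representatives for which $R$ is disjoint from $T_1\cup T_2$. The sets $R_A=\mathcal H_A(T_1,R)$ are fixed by $\pi$ and appear one round later, so they define an element of $\mathcal F$.

For $t\in R_A$, the letter $A_t$ has at most $M^{2\delta}$ possible values given $A_{T_1\cup R_{<t}}$. By the chain rule,

$$H\big(A_{R_A}\,\big|\,A_{T_1\cup(R\setminus R_A)}\big)\le2\delta mn.$$

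Since $R$ is $\alpha$-independent over $T_1$, it follows that $|R_A|=o(n)$. Likewise $R_B=\mathcal H_B(T_2,R)$ has size $o(n)$. Put $R^*=R\setminus(R_A\cup R_B)$.

For $t\in R$, let

$$E_t=\big(A_{T_1\cup R_{<t}},\ B_{T_2\cup R_{<t}},\ Z_{T_1\cup T_2}\big).$$

Once $A_{T_1}$ and $B_{T_2}$ are fixed, $Z_{T_1}$ is a function of $B$ and $Z_{T_2}$ is a function of $A$. Hence $A$ and $B$ are independent given $E_t$.

Let $p_t$ be the distribution of $A_t$ given $E_t$, and let $p_t^0$ refer to the pair $(T_1,R)$. Then

$$\begin{aligned}\sum_{t\in R}E\,D(p_t\|p_t^0)&\le E\,D(P_{A|B,Z}\|P_A^0) &&(13)\\ &=I(A;Z|B)+D(P_A\|P_A^0)\le n\log L+\Delta. &&(14)\end{aligned}$$

For (13), refine the conditioning from $E_t$ to $(A_{T_1\cup R_{<t}},B,Z)$, and use convexity and the chain rule for divergence. For (14), use the independence of $A$ and $B$, and the bound $D(P_A\|P_A^0)\le-\log\Pr(\Pi=\pi)$.

Fix $t\in R^*$, and let $\Lambda_t=\{v:p_t(v)>M^{-3\delta/2}\}$. Every value in the support of $p_t$ has $p_t^0$-mass at most $M^{-2\delta}$, so $p_t^0(\Lambda_t)\le M^{-\delta/2}$. Data processing for the indicator of $\Lambda_t$ gives

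$$a_t:=p_t(\Lambda_t)\le\frac{2\,(D(p_t\|p_t^0)+1)}{\delta m}.$$

By (14) and $\delta m\ge\sqrt m$, we get $\sum_{t\in R^*}Ea_t=o(n)$. The same holds for the corresponding masses $b_t$ of $B_t$.

If $a_t\le1/2$, conditioning $p_t$ on the complement of $\Lambda_t$ leaves atoms of size at most $2M^{-3\delta/2}\le M^{-\delta}$, for large $\nu$. The same applies to $B_t$. Since $g_t$ is balanced,

$$\Pr(Z_t=z|E_t)\le\frac1L+\delta+2a_t+2b_t.$$

This inequality is trivial when $a_t$ or $b_t$ exceeds $1/2$. Finally, $E_t$ determines $Z_{T_1\cup T_2\cup R_{<t}}$, and so

$$H(Z_R|Z_{T_1\cup T_2})\ge\sum_{t\in R^*}H(Z_t|E_t)\ge\sum_{t\in R^*}\Big(\log L-\frac{L}{\ln2}\,E(\delta+2a_t+2b_t)\Big).$$

The right side is $|R|\log L-o(n)$, which proves (P2). ∎

**Lemma 2.** *If $r>1/(k+1)$, every product system contains a set $T$ with $\gamma(T)=\mu(T)\ge1/k$.*

Lemmas 1 and 2 together prove Theorem 2.

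## Appendix III. Proof of Lemma 2

We use two facts about a rank function $\alpha$.

- **(I1)** If $R$ is $\alpha$-independent over $T$, then each $R'\subseteq R$ is $\alpha$-independent over every subset of $T\cup(R\setminus R')$. This follows from submodularity.
- **(I2)** Every $C$ disjoint from $T$ contains a set $R$ that is $\alpha$-independent over $T$ and has $\alpha(R|T)=\alpha(C|T)$. It suffices to take a minimal subset with this conditional rank.

Let $C$ be disjoint from $D$. Call $C$ *free over $D$* if $\gamma(C|D)=\mu(C)$. Subsets and increasing limits of free sets are free. Call $C$ *cyclic over $D$* if no nonempty $R\subseteq C$ is free over $D\cup(C\setminus R)$.

A set that is not free contains a nonempty cyclic set: take a minimal subset with the same positive value of $\mu(C)-\gamma(C|D)$. A nonempty cyclic set is not free.

**Lemma 3.** *Let $C$ be cyclic over $D$.*

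*(a) Suppose that $C$ is the disjoint union of $P,P',P''$, that $D_1\cup D_2=D$, and that $P$ is $\alpha$-independent over $P'\cup D_1$. Then $\beta(P|P''\cup D_2)=0$. The same holds with $\alpha$ and $\beta$ exchanged.*

*(b) $\alpha(C|D)+\beta(C|D)\le\mu(C)$.*

*Proof.* If (a) fails, (I2) gives a nonempty $R\subseteq P$ that is $\beta$-independent over $P''\cup D_2$. By (I1), it is $\alpha$-independent over $P'\cup D_1\cup(P\setminus R)$. By (P2), it is then free over $D\cup(C\setminus R)$, a contradiction.

For (b), choose $P\subseteq C$ that is $\alpha$-independent over $D$ with $\alpha(P|D)=\alpha(C|D)$. Apply (a) with $P'=\emptyset$ and $D_1=D_2=D$. This gives $\beta(C|D)=\beta(C\setminus P|D)\le\mu(C\setminus P)$, while $\alpha(C|D)\le\mu(P)$. ∎

*Proof of Lemma 2.* If $k=1$, a set $C$ that is cyclic over $\emptyset$ satisfies $2r\mu(C)\le\mu(C)$, so it is empty. Hence $\Omega$ is free, as required.

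Assume now that $k\ge2$, and put $c=(k+1)/(2k)\le3/4$.

***Step 1: Removing a part of large rank.*** Choose a maximal pair $T_0\subseteq D$ such that

$$\gamma(T_0)=\mu(T_0)\ge c\,\big(\alpha(D)+\beta(D)\big).$$

By (P1), $\mu(T_0)\ge\mu(D)/k$.

From here on, all new sets lie in $\Omega'=\Omega\setminus D$, and "free" and "cyclic" mean over $D$. If $T$ is free, then $\gamma(T_0\cup T)=\mu(T_0\cup T)$. It therefore suffices to cover $\Omega'$ by $k$ free sets.

Write $f(C)=\alpha(C|D)+\beta(C|D)$. Maximality of the pair gives

$$\mu(T)<c\,f(C)\quad\text{whenever } C\ne\emptyset \text{ and } T\subseteq C \text{ is free.} \tag{15}$$

***Step 2: Simple sets.*** Call a set *simple* if it is both $\alpha$-independent and $\beta$-independent over $D$. Simple sets are free by (P2), and their subsets are simple.

We claim that every nonempty $C$ has $\alpha(C|D)>0$ and $\beta(C|D)>0$. By (15) with $T=\emptyset$, at least one of them is positive. Suppose, say, that $\alpha(C|D)>0=\beta(C|D)$. Two applications of (I2), the second using (P1), give a nonempty $R\subseteq C$ that is $\alpha$-independent over $D$ and $\beta$-independent over $\emptyset$. This set is free and has $f(R)\le\mu(R)$, contradicting (15).

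Applying (I2) twice, we see that every nonempty set contains a nonempty simple set. By exhaustion, every set is a countable disjoint union of simple sets.

***Step 3: Circuits.*** An *$l$-circuit* is a list of $l$ disjoint sets whose union is not free, although the union of any $l-1$ of them is free. A finite or countable disjoint family whose union is not free contains a circuit. Indeed, by continuity some finite subunion is not free, and we take a minimal one.

Intersecting all parts of a circuit with a nonempty cyclic subset of its union gives a circuit with the same number of parts and a cyclic union $C$. Dropping the smallest part leaves a free set $T$. By Lemma 3(b),

$$\mu(T)\ge\Big(1-\frac1l\Big)\mu(C)\ge\Big(1-\frac1l\Big)f(C).$$

Thus (15) excludes $l\ge4$. When $k\ge3$ we have $c\le2/3$, so it also excludes $l=3$. In particular:

**(F)** A disjoint family has a free union if every subfamily of at most three members does.

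***Step 4: There are no 3-circuits when $k=2$.*** Suppose that $(P_1,P_2,P_3)$ is one. Decompose its parts into simple sets. By (F), three of the pieces, necessarily one from each part, form a 3-circuit. We may therefore assume that the parts are simple.

Call $J\subseteq P_1$ *idle* if $J\cup P_2\cup P_3$ is free, and similarly for the other parts. Remove a maximal idle subset $J$ from $P_1$. Property (F) has three consequences.

- We still have a 3-circuit. Otherwise (F), applied to $J,\ P_1\setminus J,\ P_2,\ P_3$, would make the original union free.
- The set $P_1\setminus J$ has no nonempty idle subset $R$. Otherwise (F), applied to $J,R,P_2,P_3$, would make $J\cup R$ idle.
- No new idle set appears in another part. If $R\subseteq P_2$ is idle after the removal, then (F), applied to $J,\ P_1\setminus J,\ R,\ P_3$, shows that it was idle before. The same holds for $P_3$.

After treating all three parts we have a *reduced* circuit, in which any one part can be replaced by any nonempty subset of itself without destroying the circuit.

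Let $C$ be the union of a reduced circuit, and let $P_j$ be its smallest part. Since $r>1/3$, we have $\alpha(C)>\mu(P_j)\ge\alpha(P_j)$. So $\alpha(P_i|P_j)>0$ for some $i\ne j$. Replace $P_i$ by a nonempty subset that is $\alpha$-independent over $P_j$. By (I1), this property survives any further shrinking of the parts.

Reduce again, and repeat the operation for $\beta$, possibly with a different pair of parts. Then pass to a cyclic union $C$, and let $x\ge y\ge z$ be the measures of the parts.

Let $P_l$ be the part other than $P_i$ and $P_j$. Lemma 3(a), applied first to $P_i$ and then to the simple set $P_j$, gives

$$\beta(P_i|P_l\cup D)=0,\qquad\beta(P_j|P_i\cup P_l\cup D)=0.$$

Hence $\beta(C|D)=\beta(P_l|D)\le x$. In the same way $\alpha(C|D)\le x$. Combining $f(C)\le2x$ with Lemma 3(b),

$$f(C)\le\tfrac13(2x)+\tfrac23(x+y+z)\le\tfrac43(x+y).$$

The two largest parts form a free set of measure $x+y$. Since $c=3/4$, this contradicts (15).

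***Step 5: Covering by $k$ free sets.*** All circuits now have at most two parts. Successively choose $T_j$ as a maximal free subset of $\Omega'\setminus(T_1\cup\dots\cup T_{j-1})$, for $j=1,\dots,k$. Let $R$ be what remains. We claim that each $T_j$ contains a set $K_j$ with

$$\alpha(R|K_j)=\alpha(K_j|R)=0. \tag{16}$$

Take a maximal pair $R'\subseteq R$, $K\subseteq T_j$ with $\alpha(R'|K)=\alpha(K|R')=0$. Suppose that $R'\ne R$, and choose a nonempty simple set in $R\setminus R'$. By maximality of $T_j$, its union with $T_j$ is not free.

Decompose $T_j$ into simple sets and apply Step 3. We obtain a 2-circuit $(P,P')$ with simple parts and a cyclic union, where $P\subseteq R\setminus R'$ and $P'\subseteq T_j$. Both parts are $\beta$-independent over $D$. Lemma 3(a), with $\alpha$ and $\beta$ exchanged, $D_1=D$ and $D_2=\emptyset$, gives

$$\alpha(P|P')=\alpha(P'|P)=0.$$

Then $(R'\cup P,\ K\cup P')$ is a larger pair with the same property. This contradiction proves (16).

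By (16), the union $C=R\cup K_1\cup\dots\cup K_k$ has $\alpha(C)=\alpha(R)$. Each of its $k+1$ disjoint parts also has rank $\alpha(R)$, and therefore measure at least $\alpha(R)$. Property (P1) now gives

$$\alpha(R)=\alpha(C)\ge r\mu(C)\ge r(k+1)\,\alpha(R).$$

Since $r(k+1)>1$, we get $\alpha(R)=0$, and so $R=\emptyset$. Thus $T_1,\dots,T_k$ cover $\Omega'$. The union of $T_0$ with the largest of them is the required set. ∎
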